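# Every Layer Cubes the Memory Span of Orthogonal Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking layers is observed to lengthen the memory of Recurrent Neural Networks (RNNs), but existing theory does not say how many time-steps a layer is worth in a non-linear network. We answer this question for orthogonal RNNs whose channels carry additive Gaussian noise. We prove that after $T$ steps, a network with $L$ layers recalls an input no better than if that input had been exposed to

$$\tau=\gamma^{-1}(\gamma T)^{1/3^{L-1}}$$

steps of noise, where $\gamma$ is $2/\sqrt3$ times the bound on the norms of the inter-layer weights. This holds for every width, every 1-Lipschitz activation and every decoder. Whenever $\tau\ge2$, a ReLU or modReLU network with one channel per layer attains the bound with $\tau+2$ in place of $\tau$. Thus each layer cubes the longest solvable delay in the Copying Memory Task, no width can replace a layer, and $\log_3\log T+O(1)$ layers are necessary and sufficient for remembering over $T$ steps. Under worst-case perturbations each layer squares the delay instead. Finally, we show that neither saturating nor linear networks enjoy this doubly exponential growth at bounded width.

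# Chapter 1. Introduction

Recurrent networks are used on sequential data because they can carry information across time, and deep ones appear to carry it further. Hermans and Schrauwen [9] found that the upper layers of a trained RNN work on longer time-scales than the lower ones. Levine, Sharir, Ziv and Shashua [11], and the thesis of Ziv [18], approached this effect through a multiplicative surrogate model. They proved that a second layer raises an algebraic measure of dependency, the Start-End separation rank. The thesis then trained orthogonal RNNs with the modReLU activation on the Copying Memory Task, and found that the longest solvable delay grows from one layer to two and from two to three. Its theorem does not cover these networks, and separation rank does not measure delay.

Recent work treats other models. Lizaire et al. [13] show that a noiseless linear RNN of width $R$ and depth $L$ can delay a stream by exactly $L(R-1)$ steps at most, so that width substitutes for depth. Zubić et al. [19] separate depths of finite-precision state-space models on function composition. The question behind the experiments remains: *how much longer can a recurrent network remember when it is given one more layer?*

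Two ingredients make this question meaningful. The first is a constraint on the recurrence, since an unconstrained stack can be flattened into a single layer with a short output lag [17]. We use the constraint of the experiments: orthogonality, which prevents gradients from exploding within a layer [1, 8]. The second is robustness, since a noiseless channel with self-weight $1$ remembers forever. Asking for storage that withstands noise goes back at least to Bengio, Simard and Frasconi [3].

In this setting we determine the answer, including the leading constant. Let $S_L$ be the longest time for which $L$ layers can remember a bit with a given accuracy, and let $G$ bound the norms of the inter-layer weights. Then, at low noise,

$$S_{L+1}\sim\tfrac43\,G^2S_L^3 .$$

The upper bounds allow any width, and one channel per layer attains them.

The closest earlier work on noisy memory is that of Ganguli, Huh and Sompolinsky [7]. They showed that the total Fisher memory of a stable linear network is $1$ when its matrix is normal and at most the number of neurons in general, and they identified feed-forward amplification as the source of the gain. This mechanism is studied further in [12, 15]. Toyoizumi [16] obtained a lifetime nearly linear in the number of neurons using non-linear chains, and Maass and Sontag [14] proved that noisy networks with bounded activations must forget. Our construction also amplifies along a chain. What is new is that its stages switch off on widely separated time-scales, which makes the lifetime doubly exponential in the number of neurons, and that this is optimal.

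Our upper bound uses coupling by change of measure [2]. For a single layer it is the known phenomenon of privacy amplification by iteration [6, 4]. That result does not give the deep case, because a stack of non-expansive layers is itself expansive.

The rest of this chapter gives background. Chapter 2 defines the memory span, states the results and sketches the main proof. Chapter 3 concludes. Appendix A proves Theorem 1, and Appendix B proves the remaining statements.

## 1.1 Deep Orthogonal RNNs

A network of depth $L$ reads symbols $x^1,x^2,\ldots$ through an encoding $f$. Starting from given initial states $h^{0,l}$, it computes

$$h^{t,l}=\varphi\big(W^{\mathrm H,l}h^{t-1,l}+W^{\mathrm I,l}h^{t,l-1}+b^l+\sigma\xi^{t,l}\big),\qquad h^{t,0}=f(x^t). \tag{1}$$

The $\xi^{t,l}$ are independent standard Gaussian vectors and $\sigma>0$. The network is *orthogonal* if every $W^{\mathrm H,l}$ is an orthogonal matrix. The activation $\varphi$ acts coordinate-wise. Examples are $\tanh$, the ReLU $z_+=\max(z,0)$, and the modReLU $\operatorname{sign}(z)(|z|-\beta)_+$, whose threshold $\beta\ge0$ may depend on the channel.

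## 1.2 Basic Concepts in Hypothesis Testing

Vector norms are Euclidean and matrix norms are spectral. We write $\mathrm{TV}$ for total variation distance and $\Phi$ for the standard normal distribution function. If a fair coin selects one of two distributions, the best guess of the coin from one sample succeeds with probability $(1+\mathrm{TV})/2$. Applying the same random map to both distributions cannot increase $\mathrm{TV}$. Two Gaussians with covariance $\sigma^2I$ and means at distance $d$ have

$$\mathrm{TV}=2\Phi\Big(\frac d{2\sigma}\Big)-1\le\frac{d}{\sigma\sqrt{2\pi}} .$$

# Chapter 2. Theoretical Analysis

Section 2.1 isolates the properties of orthogonal RNNs that limit their memory. Section 2.2 defines our measure and reduces its upper bound to a scalar recursion. Section 2.3 presents the results.

## 2.1 Non-Expansive Stacks

**Definition 1.** A *non-expansive stack* with *gain* $G\ge1$ and *input strength* $\varepsilon>0$ is a network

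$$h^{t,l}=\varphi_l\big(F_l(h^{t-1,l},h^{t,l-1})+\sigma\xi^{t,l}\big),\qquad l=1,\ldots,L,$$

with layers of arbitrary finite width, such that:

- each $\varphi_l$ is 1-Lipschitz, and each $F_l$ is 1-Lipschitz in its first argument;
- for $l\ge2$, $F_l$ is $G$-Lipschitz in its second argument;
- $\|F_1(h,f(x))-F_1(h,f(x'))\|\le\varepsilon$ for all states $h$ and all symbols $x,x'$.

An orthogonal RNN with a 1-Lipschitz activation qualifies if $\|W^{\mathrm I,l}\|\le G$ for $l\ge2$ and the vectors $W^{\mathrm I,1}f(x)$ lie within distance $\varepsilon$ of each other. Biases and initial states are unrestricted. The definition also allows Lipschitz feed-forward blocks between the layers.

Our lower bounds use the simplest example, which we call the *chain*. It has one channel per layer and identity recurrence, as in [10]:

$$h^{t,l}=\big(h^{t-1,l}+Gh^{t,l-1}+\sigma\xi^{t,l}-\beta_l\big)_+ . \tag{2}$$

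The inputs are $x^t\in\{0,1\}$, and in the first layer $Gh^{t,0}$ stands for $\varepsilon x^t$. The modReLU chain replaces $z\mapsto(z-\beta_l)_+$ by the modReLU with threshold $\beta_l$.

## 2.2 An Operational Measure of Long-Term Memory

### 2.2.1 The Memory Span

Take two input sequences of length $T$ that differ only in their first symbol. For the chain, these are $(0,0,\ldots,0)$ and $(1,0,\ldots,0)$. A fair coin selects which one the network reads. The *recall accuracy* $\mathrm{acc}(T)$ is the best probability of guessing the coin from the states $h^{T,1},\ldots,h^{T,L}$. Upper bounds on it also apply to a symbol in the middle of a sequence, by conditioning on the state just before that symbol.

**Definition 2.** Fix $p\in(\frac12,1)$. The *memory span* $S_L$ is the largest $T$ for which some non-expansive stack of depth $L$, with the given $G,\varepsilon,\sigma$, has $\mathrm{acc}(T)\ge p$ on some such pair of sequences.

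### 2.2.2 Bounding the Recall Accuracy via Steering

A symbol is forgotten if a small change in the noise can erase its effect. Given budgets $u^{t,l}\ge0$, define the *gaps* by $r^{0,l}=0$ and

$$r^{t,l}=\big(r^{t-1,l}+i^{t,l}-u^{t,l}\big)_+,\qquad i^{t,1}=\varepsilon\,\mathbf 1[t=1],\qquad i^{t,l}=Gr^{t,l-1}\quad(l\ge2). \tag{3}$$

**Claim 1.** *Run a non-expansive stack on the two sequences, with $\sigma\xi^{t,l}$ replaced by $e^{t,l}$ in the first run and by $e^{t,l}+v^{t,l}$ in the second.*

1. *Each $v^{t,l}$ can be chosen as a function of the previously computed states, with $\|v^{t,l}\|\le u^{t,l}$, so that the two values of $h^{t,l}$ are within distance $r^{t,l}$.*
2. *If $r^{T,l}=0$ for every $l$, then $\mathrm{acc}(T)\le\Phi\big(\|u\|/(2\sigma)\big)$, where $\|u\|^2=\sum_{t\le T}\sum_l(u^{t,l})^2$.*

*Proof.* Proceed in the order of computation. At step $(t,l)$, let $\Delta$ be the value of $F_l$ in the first run minus its value in the second. By induction, $\|\Delta\|\le r^{t-1,l}+i^{t,l}$. Let $v^{t,l}$ be the projection of $\Delta$ onto the ball of radius $u^{t,l}$. The arguments of $\varphi_l$ are then at distance $(\|\Delta\|-u^{t,l})_+\le r^{t,l}$, and $\varphi_l$ does not increase this distance.

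For the second part take $e=\sigma\xi$, and let $\Psi,\Psi'$ map the noise to the final states under the two sequences. The first part gives $\Psi(\xi)=\Psi'(\xi+v/\sigma)$. Hence

$$\mathrm{TV}\big(\Psi(\xi),\Psi'(\xi)\big)\le\mathrm{TV}(\xi+v/\sigma,\ \xi).$$

Each $v^{t,l}$ depends only on earlier noise, so Lemma 1 in Appendix A.3 bounds the right side by $2\Phi\big(\|u\|/(2\sigma)\big)-1$. ∎

## 2.3 Analyzing the Memory Span

### 2.3.1 Separating Between Consecutive Depths

**Theorem 1.** *Let $L\ge1$, $T\ge3$, $G\ge1$ and $\varepsilon,\sigma>0$. Put*

$$\gamma=\frac{2G}{\sqrt3},\qquad \tau=\gamma^{-1}(\gamma T)^{1/3^{L-1}} .$$

1. *Every non-expansive stack of depth $L$, gain $G$ and input strength $\varepsilon$ satisfies*
$$\mathrm{acc}(T)\le\Phi\Big(\frac{\varepsilon}{2\sigma\sqrt\tau}\Big).$$
2. *If $\tau\ge2$, the ReLU chain and the modReLU chain, with suitable $\beta_l$ and initial states, satisfy*
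$$\mathrm{acc}(T)\ge\Phi\Big(\frac{\varepsilon}{2\sigma\sqrt{\tau+2}}\Big).$$
*This accuracy is achieved by comparing the top channel with a threshold.*

The additive error $2$ is uniform in all the parameters. The next corollary translates the theorem into delays.

Its second item concerns the Copying Memory Task of [18] over a binary alphabet. The network reads $m$ uniform bits and then $B$ blanks. During the next $m$ steps, the first of which carries a trigger symbol, it must reproduce the bits in order. Its data-accuracy is the expected fraction of bits reproduced correctly.

**Corollary 1.** *Let $\theta=\big(\varepsilon/(2\sigma\Phi^{-1}(p))\big)^2$.*

1. *If $\theta\ge5$, then for every $L$,*
$$\Big\lfloor\gamma^{-1}\big(\gamma(\theta-2)\big)^{3^{L-1}}\Big\rfloor\le S_L\le\gamma^{-1}(\gamma\theta)^{3^{L-1}} .$$
*In particular, $S_{L+1}\sim\frac43G^2S_L^3$ as $\sigma\to0$. For fixed $\theta$ and $G$, the least depth with $S_L\ge T$ is $\log_3\log T+O(1)$.*
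2. *As $\sigma\to0$ with the other parameters fixed, the longest delay $B$ at which an orthogonal ReLU or modReLU network reaches data-accuracy $p$ is $(1+o(1))\,\gamma^{-1}(\gamma\theta)^{3^{L-1}}$. It is attained with $m$ channels per layer.*
3. *Consider instead orthogonal ReLU networks of width $R$, with scalar inputs in $\{0,1\}$, in which every entry of every $W^{\mathrm I,l}$ lies in $[-1,1]$. For fixed $L,\sigma,p$, their best span is $\Theta\big(R^{\,2\cdot3^{L-1}-1}\big)$.*

Thus, at equal weight norms, $L+1$ layers of width one outlast $L$ layers of any width. If wider networks are allowed the larger norms that bounded entries produce, then width helps polynomially and depth sets the exponent. The spans are $R$, $R^5$ and $R^{17}$ for one, two and three layers.

The upper bound also applies to the bottom $l$ layers of any deeper network. A memory older than $S_l$ therefore cannot be decoded from these layers with accuracy $p$. This forces a hierarchy of time-scales of the kind observed in [9].

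*Proof sketch of Theorem 1.*

1. A gap $D$ in one layer can be closed over $s$ steps at squared cost about $D^2/s$. Meanwhile it opens a gap of about $GDs$ in the next layer. Closing that gap at a comparable cost takes about $G^2s^3$ steps. We close each gap along a parabola, except the last, which we close linearly. The costs then form a geometric series with sum $\varepsilon^2/\tau$, and Claim 1 applies.
2. A ReLU channel with a positive initial state and a negative bias is a linear integrator until it reaches zero, and it is silent afterwards. We let each layer charge the next one for as long as its content is informative. It then falls silent, so its later noise never reaches the layers above. The output is Gaussian up to an arbitrarily small error, and we compute its signal-to-noise ratio.

The full proof is in Appendix A.

### 2.3.2 Worst-Case Perturbations and Unknown Arrival Times

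Doubly exponential growth does not depend on the noise being random. Replace each $\sigma\xi^{t,l}$ by an arbitrary vector of norm at most $\delta$, as in a worst-case analysis of rounding errors. Say that a network *recalls with certainty* at time $T$ if no final state is reachable under both input sequences. In this model the chain is exactly optimal.

**Theorem 2.** *If some non-expansive stack recalls with certainty at time $T$, then so does the ReLU or modReLU chain with the same $L,G,\varepsilon$, zero initial states and all $\beta_l=\delta$. As $\delta\to0$ with $L,G,\varepsilon$ fixed, the last such time is*

$$(1+o(1))\,\frac2G\Big(\frac{G\varepsilon}{4\delta}\Big)^{2^{L-1}} .$$

The chain of Theorem 1 uses its initial states as timers, which suits a task whose data come first. One feed-forward ReLU between consecutive layers removes the need to know the arrival time, at a logarithmic cost. Define the *thresholded chain* by replacing $Gh^{t,l-1}$ in (2) with $G(h^{t,l-1}-\alpha_{l-1})_+$ for $l\ge2$. It is still a non-expansive stack with gain $G$.

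**Theorem 3.** *Let the noise be Gaussian, let $N$ be the sequence length, and suppose that*

$$k=\frac{\varepsilon^2}{32\sigma^2\ln(2LN^3)}\ge16 .$$

*There is a thresholded chain with zero initial states for which the following holds with probability at least $1-1/N$. If the input has a single $1$, at any time $t_0$, then the output $\sum_l(h^{t,l}-\alpha_l)_+$ is zero for $t<t_0$. It is positive at every time $t\le N$ with*

$$1\le t-t_0+1\le\frac8G\Big(\frac{Gk}{8}\Big)^{3^{L-1}} .$$

### 2.3.3 The Role of the Activation

The chain uses two features of ReLU and modReLU: they are unbounded, and they can be switched off. The next theorem shows what happens when either feature is missing.

**Theorem 4.** *Consider an orthogonal RNN with gain $G$ and input strength $\varepsilon$.*

1. *Let $\varphi$ be bounded, non-decreasing and 1-Lipschitz, for example $\tanh$. There is $\kappa<1$, depending only on $\varphi$ and $\sigma$, such that for every width and every $T\ge2$,*
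$$\mathrm{acc}(T)\le\frac12+\frac\varepsilon\sigma\Big(\frac{2G}{1-\kappa}\Big)^{L-1}\Big(\frac{1+\kappa}2\Big)^{T-1}.$$
2. *Let $\varphi$ be the identity, let the network have $n$ channels in total, and let $k=\lfloor(T-1)/n\rfloor\ge3$. Then*
$$\mathrm{acc}(T)\le\Phi\Big(\frac\varepsilon{2\sigma}\sqrt{k^{4n/k}-1}\Big).$$

Fix $G,\varepsilon,\sigma,p$ with $\theta\ge5$. To remember for $T$ steps, a $\tanh$ network needs $\Omega(T)$ layers, and a linear network needs $\Omega(\sqrt{T/\log T})$ channels. A ReLU network needs only $\log_3\log T+O(1)$ channels in total.

# Chapter 3. Conclusion

We determined how long a deep orthogonal RNN can remember in the presence of additive noise. Each layer cubes the span under Gaussian noise and squares it under worst-case perturbations. In both cases one channel per layer is enough, and at fixed weight norms no width makes up for a missing layer.

These results concern what networks can represent. They do not say that training finds the optimal weights. The experiments of [18] inject no noise, so our results agree with their trend without predicting their numbers.

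One question is left open. Theorem 3 handles unknown arrival times by adding feed-forward units. We do not know the optimal exponent for unknown arrival times in plain networks of the form (1) with bounded width.

# Appendix A. Deferred Proof of Theorem 1

Put $\tau_l=\gamma^{-1}(\gamma T)^{3^{l-L}}$ for $l=1,\ldots,L$. Then

$$\tau_1=\tau,\qquad\tau_L=T,\qquad\tau_{l+1}=\tfrac43G^2\tau_l^3 . \tag{4}$$

Since $\gamma T\ge2\sqrt3$, the $\tau_l$ increase with $l$. Moreover $2\tau_l\le T$ for $l<L$, because $T/\tau_{L-1}=(\gamma T)^{2/3}>2$.

## A.1 The Upper Bound

Let $D_1=\varepsilon$ and $D_{l+1}=\frac23G\tau_lD_l$. For $t\in[0,T]$ define

$$\rho_l(t)=D_l\Big(1-\frac t{2\tau_l}\Big)_+^2\quad(l<L),\qquad\rho_L(t)=D_L\Big(1-\frac tT\Big).$$

Choose the budgets $u^{t,l}=\rho_l(t-1)-\rho_l(t)$.

**The gaps close.** We show by induction on $l$ that $r^{t,l}\le\rho_l(t)$. For $l=1$, equality holds at every $t\ge1$ by (3). Assume the bound for some $l<L$, and let

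$$J(t)=G\int_t^T\rho_l(s)\,ds=D_{l+1}\Big(1-\frac t{2\tau_l}\Big)_+^3 .$$

As $\rho_l$ is non-increasing,

$$i^{t,l+1}\le G\rho_l(t)\le J(t-1)-J(t).$$

Also $J(0)=\rho_{l+1}(0)$, and $J\le\rho_{l+1}$ on $[0,T]$ because $\tau_l\le\tau_{l+1}$ and $2\tau_l\le T$. Lemma 2 gives $r^{t,l+1}\le\rho_{l+1}(t)$. Every $\rho_l$ vanishes at $T$, so $r^{T,l}=0$ for all $l$.

**The cost.** By the Cauchy–Schwarz inequality on each unit interval,

$$\sum_t(u^{t,l})^2\le\int_0^T\rho_l'(t)^2\,dt=\begin{cases}\frac23D_l^2/\tau_l,&l<L,\\[2pt] D_L^2/\tau_L,&l=L.\end{cases}$$

Equation (4) gives $D_{l+1}^2/\tau_{l+1}=\frac13D_l^2/\tau_l$. Therefore

$$\|u\|^2\le\frac{\varepsilon^2}{\tau}\Big(\frac23\sum_{l=1}^{L-1}3^{1-l}+3^{1-L}\Big)=\frac{\varepsilon^2}\tau ,$$

and Claim 1 proves the first part of the theorem. ∎

## A.2 The Lower Bound

Assume $\tau\ge2$. Give the layers the lifetimes $n_l=\lceil2\tau_l\rceil+1$ for $l<L$, and $n_L=T$. For $l<L$, equation (4) gives

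$$2\tau_l+1\le n_l\le2\tau_l+2\le3\tau_l\le\tau_{l+1}\le n_{l+1}. \tag{5}$$

**Step 1: a linear system whose layers switch off.** Let $w^{0,l}=0$ and

$$w^{t,l}=\begin{cases}w^{t-1,l}+Gw^{t,l-1}+\sigma\xi^{t,l},&1\le t\le n_l,\\0,&t>n_l,\end{cases}$$

where $Gw^{t,0}$ stands for $\varepsilon x^t$. A unit added to layer $l<L$ at time $t\le n_l$ adds $G$ to layer $l+1$ at each of the times $t,\ldots,n_l$. Hence

$$w^{T,L}=c^{1,1}\varepsilon x^1+\sigma\sum_{l=1}^L\sum_{t=1}^{n_l}c^{t,l}\xi^{t,l},\qquad c^{t,L}=1,\qquad c^{t,l}=G\sum_{s=t}^{n_l}c^{s,l+1}. \tag{6}$$

The coefficients are positive and non-increasing in $t$.

For $l<L$ put $q_l=c^{1,l}/(Gc^{1,l+1})$. Consecutive values of $c^{t,l}$ differ by at most $Gc^{1,l+1}$, so

$$c^{t,l}\ge c^{1,l}\Big(1-\frac{t-1}{q_l}\Big). \tag{7}$$

We claim that $q_l\ge2\tau_l$. This holds for $q_{L-1}=n_{L-1}$. For smaller $l$, sum (7) for layer $l+1$ over $t\le n_l$, and use downward induction:

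$$q_l\ge n_l-\frac{n_l^2}{2q_{l+1}}\ge n_l-\frac{9\tau_l^2}{4\tau_{l+1}}=n_l-\frac{27}{16G^2\tau_l}\ge n_l-1\ge2\tau_l .$$

Next define the normalized variances

$$V_l=(c^{1,l})^{-2}\sum_{j\ge l}\sum_{t\le n_j}(c^{t,j})^2 .$$

We claim that $V_l\le\tau_l+\frac32$. This holds for $V_L=T$. For $l<L$, monotonicity of $c^{s,l+1}$ gives $c^{t,l}/c^{1,l}\le(n_l-t+1)/n_l$. The squares of these ratios therefore sum to at most $(n_l+2)/3$. By (4), (5) and downward induction,

$$V_l\le\frac{n_l+2}3+\frac{V_{l+1}}{G^2q_l^2}\le\frac{2\tau_l+4}3+\frac{\tau_{l+1}+3/2}{4G^2\tau_l^2}\le\tau_l+\frac43+\frac3{32}\le\tau_l+\frac32 .$$

By (6), comparing $w^{T,L}$ with $c^{1,1}\varepsilon/2$ recovers $x^1$ with probability

$$\Phi\Big(\frac\varepsilon{2\sigma\sqrt{V_1}}\Big)>\Phi\Big(\frac\varepsilon{2\sigma\sqrt{\tau+2}}\Big). \tag{8}$$

**Step 2: realizing the system in the chain.** We add a deterministic baseline $a^{t,l}$ that keeps layer $l$ active exactly until time $n_l$. Let $a^{t,0}=0$. For $1\le l<L$, let $a^{t,l}=0$ when $t>n_l$, and

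$$a^{t,l}=\tfrac12+n_l-t-G\sum_{s>t}a^{s,l-1}\qquad(0\le t\le n_l).$$

We claim that $\frac12\le a^{t,l}\le\frac12+n_l-t$ in this range. This is clear for $l=1$. For $1<l<L$, the claim for $l-1$ gives

$$0\le G\sum_{s>t}a^{s,l-1}\le\frac{Gn_{l-1}^2}2\Big(1-\frac t{n_{l-1}}\Big)_+^2\le n_l\Big(1-\frac t{n_l}\Big),$$

where we used $Gn_{l-1}^2/2\le\frac92G\tau_{l-1}^2\le2\tau_l\le n_l$. This proves the claim. For the top layer let $a^{t,L}=\frac12+G\sum_{s=1}^ta^{s,L-1}$.

Given $\Lambda>0$, set $h^{0,l}=\Lambda a^{0,l}$, $\beta_l=\Lambda$ for $l<L$, and $\beta_L=0$. The definitions give

$$\Lambda\big(a^{t-1,l}+Ga^{t,l-1}\big)\ \begin{cases}=\beta_l+\Lambda a^{t,l}\ge\beta_l+\Lambda/2,&t\le n_l,\\ \in\{0,\Lambda/2\},&t>n_l.\end{cases} \tag{9}$$

Let $\mathcal E$ be the event that $|w^{t-1,l}+Gw^{t,l-1}+\sigma\xi^{t,l}|<\Lambda/2$ for all $t\le T$, all $l$, and both inputs. On $\mathcal E$ we have

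$$h^{t,l}=\Lambda a^{t,l}+w^{t,l},$$

by induction in the order of computation. Indeed, by (9), the quantity $z=h^{t-1,l}+Gh^{t,l-1}+\sigma\xi^{t,l}$ exceeds $\beta_l$ when $t\le n_l$, and satisfies $|z|<\beta_l$ when $t>n_l$. Both activations return $z-\beta_l$ in the first case and $0$ in the second.

The process $w$ does not depend on $\Lambda$, so $\Pr(\mathcal E)\to1$ as $\Lambda\to\infty$. Since (8) is strict, for large $\Lambda$ the threshold $\Lambda a^{T,L}+c^{1,1}\varepsilon/2$ achieves the stated accuracy. ∎

*Remark.* Moderate values of $\Lambda$ already make $\mathcal E$ likely. The coefficients of the input and the noise in any $w^{t,l}$ are non-negative and at most those in $w^{T,L}$. Also $T\ge2^{3^{L-1}}$, so

$$(c^{1,1})^2\le\prod_{l<L}(3G\tau_l)^2=\Big(\frac{27}4\Big)^{L-1}\frac T\tau\le\frac{T(\log_2T)^2}\tau .$$

A Gaussian tail bound then gives $\Pr(\mathcal E)\ge1-1/T$ for some $\Lambda=O\big((\varepsilon+\sigma)\sqrt T\log^{3/2}T\big)$.

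## A.3 Technical Lemmas

The first lemma is a form of the Gaussian composition theorem of [5]. We include its short proof.

**Lemma 1.** *Let $\xi_1,\ldots,\xi_K$ be independent standard Gaussian vectors. Let $\eta_k=\xi_k+v_k$, where $v_k$ is a measurable function of $\xi_1,\ldots,\xi_{k-1}$ and $\|v_k\|\le\mu_k$ for constants $\mu_k$. Put $\mu^2=\sum_k\mu_k^2$. Then $\mathrm{TV}(\eta,\xi)\le2\Phi(\mu/2)-1$.*

*Proof.* Append to each $\xi_k$ an independent standard Gaussian coordinate, and shift it by $(\mu_k^2-\|v_k\|^2)^{1/2}$. This cannot decrease the distance, so we may assume $\|v_k\|=\mu_k$.

By induction, $\xi_1,\ldots,\xi_{k-1}$ can be recovered from $\eta_1,\ldots,\eta_{k-1}$, so $v_k$ is a function of the latter. The density of $\eta$ with respect to the standard Gaussian measure is therefore

$$Z(y)=\exp\Big(\sum_k\langle v_k(y_1,\ldots,y_{k-1}),y_k\rangle-\frac{\mu^2}2\Big).$$

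Under the standard Gaussian measure, the $k$-th summand has law $N(0,\mu_k^2)$ conditionally on the earlier coordinates. Hence the sum has law $N(0,\mu^2)$. The distance $\frac12\mathbb E|Z-1|$ is then the same as that between $N(\mu,1)$ and $N(0,1)$. ∎

**Lemma 2.** *Let $r^0=0$ and $r^t=(r^{t-1}+i^t-u^t)_+$ for $t\le T$. Suppose that $0\le J\le\rho$ on $\{0,\ldots,T\}$, that $J(0)=\rho(0)$, and that*

$$i^t\le J(t-1)-J(t),\qquad u^t\ge\rho(t-1)-\rho(t).$$

*Then $r^t\le\rho(t)-J(t)\le\rho(t)$.*

*Proof.* The bound holds at $t=0$. If it holds at $t-1$, then $r^{t-1}+i^t-u^t\le\rho(t)-J(t)$, and the right side is non-negative. ∎

# Appendix B. Remaining Proofs

## B.1 Proof of Corollary 1

**Item 1.** By Theorem 1, accuracy $p$ at a time $T\ge3$ forces $\tau\le\theta$. This is the upper bound. For the lower bound, let $X=\gamma^{-1}(\gamma(\theta-2))^{3^{L-1}}\ge3$ and $T=\lfloor X\rfloor\ge2X/3$. Then $2\le\frac23(\theta-2)\le\tau\le\theta-2$, so the chain reaches accuracy $p$. Both asymptotic statements follow from these bounds.

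**Item 2.** Bit $j$ enters at time $j$ and is requested at time $B+m+j$. Conditioning on the other bits and on the state at time $j-1$ can only help the decoder. So Theorem 1 applies with $T=B+m+1$ and gives the upper bound.

For the lower bound, use $m$ channels per layer. Let every $W^{\mathrm H,l}$ be the cyclic shift, and let $W^{\mathrm I,l}=GI$ for $l\ge2$. Add $\varepsilon x^t$ to the first channel of the first layer, encoding blanks and the trigger by $0$. Give every channel the threshold and initial state from Appendix A.2.

In coordinates that rotate with the shift, this network consists of $m$ independent chains. Chain $j$ receives bit $j$ at time $j$. At time $T+j-1$ it occupies a channel that does not depend on $j$, and we read that channel. The top baseline is constant from time $T$ on, so the analysis of Appendix A.2 extends to these $m-1$ extra steps with a single readout threshold.

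The signal coefficient of chain $j$ is $c^{j,1}\ge(1-m/\tau)c^{1,1}$, by (7) when $L\ge2$ and trivially when $L=1$. The extra steps increase the noise variance by a factor of at most $1+m/T$. For large $\Lambda$, the data-accuracy is therefore at least $\Phi\big((1-o(1))\,\varepsilon/(2\sigma\sqrt\tau)\big)$ as $\tau\to\infty$. It reaches $p$ for some $\tau=(1-o(1))\theta$.

**Item 3.** The entry bounds give input strength at most $\sqrt R$ and gain at most $R$. Item 1 with these values gives the upper bound.

For the lower bound take identity hidden matrices and all-ones input matrices. Give every channel the baseline of Appendix A.2 for $G=R$. For large $\Lambda$, with probability close to one, all channels of layer $l$ are active exactly until $n_l$. The sum of their deviations from the baseline, divided by $\sqrt R$, then obeys the linear system of Step 1 with $\varepsilon=\sqrt R$, $G=R$ and noise level $\sigma$. So the lower bound of item 1 holds too. Both bounds have order $R^{-1}(R^2)^{3^{L-1}}$. ∎

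## B.2 Proof of Theorem 2

Define the gaps (3) with $u^{t,l}=2\delta$. If $r^{T,l}=0$ for all $l$, apply the first part of Claim 1 with $e=-v/2$. Both runs then have perturbations of norm at most $\delta$, and they end in the same state. So no stack recalls with certainty at time $T$.

Now consider the stated chain. Its states are non-negative, so the quantity $z$ fed to the activation is at least $-\delta$. On this range the modReLU agrees with $(z-\delta)_+$. On input $0$ every state remains zero. On input $1$, induction gives $h^{t,l}\ge r^{t,l}$. Hence the chain recalls with certainty whenever some $r^{T,l}$ is positive. This proves the first statement.

It remains to find the last such time. Rescale so that $2\delta=1$, and put

$$s_0=0,\qquad s_1=\frac{\varepsilon}{2\delta},\qquad s_{l+1}=\frac{Gs_l^2}2\quad(l\ge1).$$

Then $s_L$ is the main term in the theorem. In the limit considered, $s_l\to\infty$ and $s_{l-1}=o(s_l)$ for $l\ge1$.

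For the upper bound, we show that $r^{t,l}\le(s_l-t)_+$. This is clear for $l=1$. It passes to $l+1$ by Lemma 2, with $J(t)=s_{l+1}(1-t/s_l)_+^2$ and $\rho(t)=(s_{l+1}-t)_+$.

For the lower bound, let $A_l=\sum_ti^{t,l}$, so that $A_1=s_1$. By the upper bound, layer $l$ has received all of $A_l$ at every time $t\ge\max(1,s_{l-1})$. At these times $r^{t,l}\ge A_l-t$. Summing over $t$ gives

$$A_{l+1}\ge\tfrac G2\,(A_l-s_{l-1}-1)_+^2 .$$

By induction, $A_l\ge(1-o(1))s_l$. So $r^{t,L}>0$ for some $t=(1-o(1))s_L$. ∎

## B.3 Proof of Theorem 3

Let $\lambda^2=2\sigma^2\ln(2LN^3)$. By a union bound, with probability at least $1-1/N$,

$$\Big|\sum_{t\in I}\sigma\xi^{t,l}\Big|\le\lambda\sqrt{|I|}$$

for every layer $l$ and every interval $I\subseteq\{1,\ldots,N\}$. Assume this event. Put $k_0=0$, $k_1=k$, and for $l\ge1$

$$k_{l+1}=\frac{G^2k_l^3}{64},\qquad\alpha_l=\lambda\sqrt{k_l},\qquad\beta_l=\frac\lambda{\sqrt{k_l}} .$$

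Then $\varepsilon=4\alpha_1$, $k_{l+1}\ge4k_l$, and $k_L$ is the duration in the theorem.

As long as layer $l$ has received no input, its state is at most

$$\max_{s\ge0}\big(\lambda\sqrt s-\beta_ls\big)=\alpha_l/4 .$$

It therefore passes nothing upward. By induction on $l$, the output is zero before $t_0$.

Call $s=t-t_0+1$ the age. At ages $1\le s\le k_l$, the state of layer $l$ is at least the total input it has received minus $\beta_ls+\lambda\sqrt s$, and this loss is at most $2\alpha_l$.

We claim that at every age $s>k_{l-1}$, layer $l$ has received at least $4\alpha_l$. This holds for $l=1$. If it holds for $l$, then $h^{t,l}-\alpha_l\ge\alpha_l$ at all integer ages in $(k_{l-1},k_l]$. There are at least $k_l-k_{l-1}-1\ge k_l/2$ such ages. Once they have passed, layer $l+1$ has received at least $G\alpha_lk_l/2=4\alpha_{l+1}$, which proves the claim. The intervals $(k_{l-1},k_l]$ cover $(0,k_L]$, so the output is positive throughout. ∎

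## B.4 Proof of Theorem 4

**Item 1.** Let $\kappa^2=\sup_z\mathbb E\,\varphi'(z+\sigma\zeta)^2$, where $\zeta$ is a standard normal scalar. The function $(\varphi')^2\le\varphi'$ is integrable and at most $1$. Its Gaussian smoothing is therefore continuous, everywhere below $1$, and vanishes at infinity. Hence $\kappa<1$. Writing a difference of $\varphi$ as an integral of $\varphi'$ and using Minkowski's inequality gives

$$\mathbb E\,|\varphi(z+\sigma\zeta)-\varphi(z'+\sigma\zeta)|^2\le\kappa^2|z-z'|^2 .$$

Run the two sequences with the same noise up to time $T-1$. Let $d^{t,l}$ be the root mean square distance between the two values of $h^{t,l}$. Apply the last inequality to each channel, conditionally on the earlier noise. This gives $d^{t,1}\le\varepsilon\kappa^t$ and

$$d^{t,l}\le\kappa\big(d^{t-1,l}+Gd^{t,l-1}\big)\qquad(l\ge2).$$

Put $\omega=(1+\kappa)/2$ and $K=2G/(1-\kappa)\ge2$. Since $\kappa/\omega+\kappa G/K\le1$, induction yields $d^{t,l}\le\varepsilon K^{l-1}\omega^t$.

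At time $T$, couple the pre-activations maximally, one layer at a time from the bottom. If the layers below $l$ have coalesced, the two Gaussian means in layer $l$ differ by at most the distance between the two values of $h^{T-1,l}$. Therefore

$$\mathrm{TV}\le\sum_l\frac{d^{T-1,l}}{\sigma\sqrt{2\pi}}\le\frac\varepsilon\sigma K^{L-1}\omega^{T-1}.$$

**Item 2.** The concatenated state obeys $s^t=As^{t-1}+C(\sigma\xi^t+g^t)$, where $C$ is a fixed matrix and $g^t$ collects the input and the biases. The matrix $A$ is block triangular with diagonal blocks $W^{\mathrm H,l}$, so its eigenvalues $\lambda_1,\ldots,\lambda_n$ have modulus one. The two input sequences change $g^1$ by a vector $\Delta$ with $\|\Delta\|\le\varepsilon$, and so change $s^T$ by $A^{T-1}C\Delta$.

Let $\omega=1-(\ln k)/k$ and

$$P(z)=(1-z)\sum_{j<k}(\omega z)^j=\frac{(1-z)(1-\omega^kz^k)}{1-\omega z}.$$

Then $P(0)=1$ and $P(1)=0$. On the unit circle,

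$$|P(z)|\le\frac{2(1+\omega^k)}{1+\omega}\le k^{2/k},$$

because $\omega^k\le1/k$ and $k\ge3$.

Write $\prod_{j=1}^nP(\lambda_jz)=1+\sum_{t\ge1}Q_tz^t$. This polynomial has real coefficients and degree at most $nk\le T-1$. By Parseval's identity,

$$\sum_{t\ge1}Q_t^2\le k^{4n/k}-1 .$$

The polynomial is divisible by $\prod_j(1-\lambda_jz)$, so the Cayley–Hamilton theorem gives

$$A^{T-1}+\sum_{t\ge1}Q_tA^{T-1-t}=0 .$$

Adding $Q_t\Delta$ to $\sigma\xi^{t+1}$ for each $t\ge1$ therefore cancels the effect of the first symbol at time $T$. Lemma 1, applied to these deterministic shifts, gives the bound. ∎
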